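# From the blocking time of a Free Choice net to its mixing time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a live and $K$-bounded Free Choice net with $n\ge2$ transitions, Bernoulli routings, and independent, positive, integrable firing times. Blocking one transition is known to drive the net to a unique marking. We show that the mean time needed for this controls the convergence to equilibrium of the net in which nothing is blocked. The main result is an explicit total variation bound, valid for firing time laws satisfying a condition of Fisher information type (exponential, gamma, Weibull, lognormal, …). For exponential laws, the mixing time lies between $H/(4nK)$ and $768\,\Lambda H^2$, where $H$ is the mean blocking time and $\Lambda$ the maximal firing rate. For laws as above with finite variances, the stationary regime can be sampled within distance $\varepsilon$ using a mean number of firings polynomial in $n$, $K$, $1/\varepsilon$, two shape parameters of the laws, and the inverse frequency of the rarest routing event. We also prove convergence to a unique stationary regime whenever every firing time law has an absolutely continuous component.

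## 1. Introduction

This paper is about the way a live and bounded stochastic *Free Choice net (FCN)* forgets its initial state. It has three parts, all built on a theorem of Gaujal, Haar and Mairesse [7]: if a transition $b$ is prevented from firing, the net comes to rest in a *blocking marking* $m_b$ which does not depend on the starting marking $m$. We call the time $\tau_b(m)$ that this takes the *blocking time*. Throughout, routings are Bernoulli and firing times are independent, positive and integrable.

In the first part (Section 3), the firing time laws are assumed *regular*, meaning that a scale-free quantity $\kappa$, which vanishes for exponential laws, is finite. Let $P_T(m,\cdot)$ be the law at time $T$ of the unblocked net started from $m$, and let $N_b(T)$ be the mean number of firings begun up to time $T$ from $m_b$. We prove that, in total variation,
$$\|P_T(m,\cdot)-P_T(m_b,\cdot)\|\le 2\,E[\tau_b(m)]\;\frac{\sqrt{(1+\kappa)N_b(T)}}{T}.$$
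The right-hand side is of order $T^{-1/2}$, and the number of reachable markings does not appear in it.

In the second part (Section 4), we only require each firing time law to have an absolutely continuous component. We prove that the net has a unique stationary regime and converges to it in total variation from every state.

In the third part (Section 5), we estimate the mean blocking time by linear algebra and draw two consequences. For exponential firing times, it bounds the mixing time from below as well as from above. For regular laws with finite variances, the stationary regime can be approximately sampled at a cost polynomial in the size of the net and in its bound $K$, provided that the shape parameters of the laws are polynomially bounded and no routing event is superpolynomially rare. This cost does not depend on the mean firing times.

The study has two motivations. The first is the *second order* problem raised in [7, §5.5], namely the existence and uniqueness of a stationary regime for the marking. It is treated there when some transition has an unbounded firing time and enabling degree one in its blocking marking, and the authors point out the difficulty of removing the latter condition. Related results are known for T-nets [2, 12], for closed Jackson networks [11], and for general nets whose firing time densities are positive near zero [9]. Theorem 4.1 puts no condition on enabling degrees or on the position of the supports. It does put a condition on every transition, so it complements the statement of [7] without containing it.

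The second motivation is the state space explosion. Among FCN, essentially only the state machines have a product form [13], and solving the balance equations takes exponential time in general. Regeneration at the blocking marking does not help, because the net hardly ever visits it. In a cycle of $n$ identical exponential servers with $n$ customers, its stationary probability is $1/\binom{2n-1}{n}$. Perfect sampling algorithms for FCN are given in [3], where their running times are compared experimentally. Polynomial convergence bounds are known for particular Markovian models, such as acyclic networks of finite queues [5] and the totally asymmetric exclusion process on a ring, which is a T-net [6, 14]. We know of no such bound for general nets combining routing and synchronization, or for closed Jackson networks with non-exponential services.

The proof runs two copies of the net. By the blocking theorem, a copy started from $m_b$ can be viewed as a copy started from $m$ which has a head start. We slow down each of its firings slightly, for as long as that firing is ahead. The other copy then catches up exactly, while the slowing down remains statistically almost invisible. The monotonicity behind this is classical [8]. Coupling by a change of measure comes from the theory of diffusions [1], and Schmid and Sly [14] use a small change of the passage times to create a time shift for the exclusion process. The new ingredient is a slowing rule which forces exact coalescence under routing and overtaking, without any (max,+) linearity.

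## 2. Preliminaries on Stochastic Free Choice Nets

### 2.1. Basic definitions

We use the terminology of [4, 7]. A Petri net is *Free Choice* if a place with several output transitions is the only input place of each of them. We fix a connected, live and $K$-bounded FCN, with set of transitions $\mathcal T$ and $n=|\mathcal T|\ge 2$.

The stochastic semantics is that of [7, §5.1]. A token entering a place is at once assigned to one of its output transitions. The assignments are independent, with a fixed law at each place giving positive probability to every output. A firing of $t$ begins as soon as each input place holds a free token assigned to $t$. These tokens stay frozen until the firing ends. They are then removed, and one token is added to each output place. Firings of a transition may overlap and overtake each other; a single server is obtained with a self-loop. Firing times are independent of each other and of the routings. Those of $t$ are distributed as a variable $\sigma_t$ with law $F_t$ on $(0,\infty)$ and finite mean $\bar\sigma_t$.

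Let $\mathcal Q$ be the set of arcs $(p,t)$ from a place to a transition, and let $I(t)\neq\emptyset$ be the set of those ending in $t$. From now on, a *marking* is a vector $m\in\mathbb N^{\mathcal Q}$, where $m(p,t)$ counts the tokens of $p$, frozen or not, which are assigned to $t$. (This is a *pointed marking* in [7].) Let $\mathcal M$ be the finite set of markings whose underlying ordinary marking is reachable. The number of firings of $t$ in progress in $m$ is
$$e_t(m)=\min_{q\in I(t)}m(q)\le K,$$
and $t$ is *enabled* if $e_t(m)\geq1$. The end of a firing of $t$ changes $m$ into $m-\mathbf 1_{I(t)}+\xi$, where the *output* $\xi\in\mathbb N^{\mathcal Q}$ records the assignments of the new tokens. Outputs are independent, with a law depending only on $t$. We denote their mean by $\bar\xi_t$.

A *state* $z$ is a marking together with the residual times of the firings in progress, and $|z|$ is the largest of these times. The state $Z_u$ at time $u$ is a Markov process, with kernel $P_u(z,\cdot)$. In a *fresh start* from a marking $m$, all the enabled firings begin at time $0$; we then write $P_u(m,\cdot)$. We set $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$.

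### 2.2. The blocking marking

**Theorem 2.1** ([7], Section 4). *For each transition $b$, there is a marking $m_b\in\mathcal M$ which enables $b$ and no other transition, and which can be reached from every $m\in\mathcal M$ without firing $b$.*

The statement in [7] is the following. There is an ordinary marking $M_b$ such that, under every routing which uses each arc infinitely often, the routed net is live and can be led, from any marking it reaches and without firing $b$, to $M_b$ with no transition other than $b$ enabled. Every $m\in\mathcal M$ is reached under some such routing. By the Free Choice property, at the end of the sequence any token in a place with several outputs is assigned to $b$. Hence $M_b$ determines $m_b$.

Start afresh from $m$ and let the firings of $b$ never end. The *blocking time* $\tau_b(m)$ is the instant when $m_b$ is reached. We set
$$H_b=\max_{m\in\mathcal M}E[\tau_b(m)],\qquad H=\min_{b}H_b .$$

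### 2.3. Jobs and schedules

Fix an initial state, or a fresh start, with marking $m$. The *job* $j=(t,k)$ is the $k$-th firing of $t$, in order of beginning. We draw in advance its output $\xi_j$ and its duration $\sigma_j$. When the net starts from a state $z$, the jobs in progress at time $0$ are called *old*, and their durations are the given residual times. A fresh start has no old jobs.

A finite set $S$ of jobs *enables* $(t,k)$ if
$$m(q)+\sum_{i\in S}\xi_i(q)\ge k\quad\text{for all }q\in I(t).$$
This property is monotone in $S$. Given outputs and arbitrary durations in $(0,\infty]$, the *schedule* is defined as follows: job $j$ begins at the first instant $B_j$ when the completed jobs enable it, and ends at $D_j=B_j+\sigma_j$. With the random outputs and durations above, this is a construction of $(Z_u)$. Note that $B_j$ depends neither on $\sigma_j$ nor on $\xi_j$.

**Lemma 2.2.** *Let $x>0$. The mean number of jobs of $t$, old ones excepted, which begin in a given time interval of length $\ell$ is at most $K(\ell+x)/E[\min(\sigma_t,x)]$. If $E[\sigma_t^2]\le c\,\bar\sigma_t^2$, it is at most $K(2\ell/\bar\sigma_t+c)$.*

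*Proof.* Each such job $j$ is in progress for a time at least $\min(\sigma_j,x)$ within a fixed interval of length $\ell+x$. At most $K$ of them are in progress at once, and $B_j$ is independent of $\sigma_j$. This gives the first bound. Since $(\sigma-x)^+\le\sigma^2/(4x)$, the choice $x=c\bar\sigma_t/2$ gives $E[\min(\sigma_t,x)]\ge\bar\sigma_t/2$, hence the second. ∎

In particular, only finitely many jobs begin in a bounded time.

Fix $b$. The *prefix* $C$ is the smallest set of jobs which contains the old jobs and contains every job $(t,k)$, $t\neq b$, that it enables.

**Lemma 2.3.**

1. *The prefix has the form $\{(t,k):k\le k_t\}$, with $E|C|<\infty$, and completing its jobs leads to $m_b$.*
2. *Let $J$ be the set of the other jobs, renumbered by writing $(t,k)$ for $(t,k_t+k)$. Their outputs and durations are distributed as in a fresh start. They are independent of $C$ and of the outputs and durations in $C$.*
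3. *There is a time $\delta$, determined by $C$ and its outputs and durations, by which all jobs of $C$ are complete, whatever the durations in $J$. For a fresh start, $\delta=\tau_b(m)$. For a start from $z$, $E[\delta]\le |z|+H_b$.*

*Proof.* Complete the old jobs, and call the resulting marking $m'$. Then repeatedly choose at random an enabled transition other than $b$ and complete its first uncompleted job. The successive markings form a Markov chain on the finite set $\mathcal M$. By Theorem 2.1, it is absorbed in $m_b$ after a number of steps with finite mean. By monotonicity, the set of completed jobs is $C$ whatever the choices. This proves 1.

The event $\{C=S\}$ depends only on the outputs of the jobs in $S$, which proves 2.

For 3, consider the execution which lets the old jobs end, waits until time $|z|$, and then runs the rest of $C$, and nothing else, as soon as possible. (Take $|z|=0$ for a fresh start.) It ends at a time $\delta=|z|+\tau$, where, given $m'$, the variable $\tau$ is distributed as $\tau_b(m')$. By monotonicity and induction along this execution, each job of $C$ begins and ends no later in the schedule. ∎

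We identify $J$ with the set of jobs of a fresh start from $m_b$, whose prefix is empty. For $q\in I(t)$ we have $m(q)+\sum_{i\in C}\xi_i(q)=m_b(q)+k_t$. Hence, for $j\in J$,
$$S\text{ enables }j\ \Longrightarrow\ S\cap J\text{ enables }j\text{ from }m_b\ \Longrightarrow\ C\cup(S\cap J)\text{ enables }j.\tag{1}$$
By Lemma 2.3, copies of the net with different initial states can be given the same outputs on $J$.

## 3. Forgetting the Initial State

### 3.1. Statement of the main result

Let $F$ be a law on $(0,\infty)$ with density $f$ and tail $\bar F$. Let $\omega\le\infty$ be the upper end of its support, and let $h=f/\bar F$ be its hazard rate on $(0,\omega)$. We call $F$ *regular* if $\sqrt h$ is locally absolutely continuous on $(0,\omega)$ and
$$\kappa(F)=4\int_0^\omega x^2\big((\sqrt h)'(x)\big)^2\,\bar F(x)\,dx<\infty .$$
When $h>0$, this reads $\kappa(F)=E[(\sigma h'(\sigma)/h(\sigma))^2]$. It is unchanged when $\sigma$ is multiplied by a constant.

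**Example.** We have $\kappa=0$ for exponential laws, $\kappa=(\alpha-1)^2$ for Weibull laws of shape $\alpha$, and $\kappa\le1$ for the Pareto laws $\bar F(x)=(1+x)^{-\alpha}$. Gamma and lognormal laws are regular. So are beta laws with second parameter larger than $2$, which have bounded support.

Let $N_b(T)$ be the mean number of jobs begun in $[0,T]$ after a fresh start from $m_b$.

**Theorem 3.1.** *Assume that every $F_t$ is regular, with $\kappa(F_t)\le\kappa$. For every transition $b$, every $m\in\mathcal M$ and every $T>0$,*
$$\|P_T(m,\cdot)-P_T(m_b,\cdot)\|\le 2\,E[\tau_b(m)]\,\frac{\sqrt{(1+\kappa)N_b(T)}}{T}.$$
*For a state $z$, the same bound holds for $P_T(z,\cdot)$ with $|z|+H_b$ in place of $E[\tau_b(m)]$.*

Some assumption on the laws is needed. On a circuit with two tokens and constant firing times, the lag between the tokens is never forgotten.

### 3.2. Two lemmas

The first lemma is deterministic.

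**Lemma 3.2.** *Let $T>0$ and $0\le\eta<1$. Consider two schedules $(B,D)$ and $(B',D')$, possibly from different initial states, with the same outputs on $J$ and finitely many completions in bounded time. Assume that:*

- *both prefixes are complete at time $\eta T$;*
- *for each $j\in J$ with $D_j\ne D'_j$, the duration of $j$ in the schedule where it ends later is at most $1-\eta$ times its duration in the other.*

*Then $\max(B_j,T)=\max(B'_j,T)$ and $\max(D_j,T)=\max(D'_j,T)$ for all $j\in J$. In particular, the two schedules are in the same state at time $T$.*

*Proof.* Set $g(u)=\max\big(u,\ \eta T+(1-\eta)u\big)$. This function has slope at least $1-\eta$, and $\eta T\le g(u)\le\max(u,T)$. We show, by induction on $B'_j$, that
$$B_j\le g(B'_j)\quad\text{and}\quad D_j\le g(D'_j).$$

Consider the jobs of $J$ which the second schedule has completed at time $B'_j$. By the induction hypothesis, the first schedule has completed them at time $g(B'_j)$. It has also completed its prefix by then, so (1) gives $B_j\le g(B'_j)$. If $D_j\le D'_j$, then $D_j\le g(D'_j)$. Otherwise,
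$$D_j\le g(B'_j)+(1-\eta)(D'_j-B'_j)\le g(D'_j).$$

Thus $B_j\le\max(B'_j,T)$ and $D_j\le\max(D'_j,T)$, and the equalities follow by symmetry. At time $T$, both prefixes and the same jobs of $J$ are complete, and the same jobs are in progress with the same residual times. ∎

A *history* is a sequence $(u_k,j_k)_{k\ge1}$ of increasing instants and of jobs. A law on histories has *intensities* $\lambda_j(u)$, which are functions of the history before $u$ with finitely many non-zero at a time, if the first $k$ terms have the density
$$\prod_{i\le k}\lambda_{j_i}(u_i)\ \exp\Big(-\int_0^{u_k}\sum_j\lambda_j(u)\,du\Big).$$
The next lemma is a version of an inequality of Kabanov, Liptser and Shiryaev [10]. We include a short proof.

**Lemma 3.3.** *If $P$ and $\tilde P$ have intensities $\lambda_j$ and $\tilde\lambda_j$, then $\|P-\tilde P\|^2\le2\mathcal I$, where*
$$\mathcal I=E_P\int_0^\infty\sum_j\Big(\sqrt{\tilde\lambda_j(u)}-\sqrt{\lambda_j(u)}\Big)^2du .$$

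*Proof.* We may assume $\mathcal I<\infty$. It suffices to prove the bound for the first $k$ terms, for each $k$. Let $p$ and $\tilde p$ be their densities. Under $P$ we have $\tilde p/p=L_{u_k}$, where $L$ starts at $1$, is multiplied by $\tilde\lambda_j/\lambda_j$ when $j$ occurs, and satisfies $L'=-L\sum_j(\tilde\lambda_j-\lambda_j)$ in between.

Set $\psi(x)=1/(1+x)$. Compensating the jumps gives
$$E_P\psi(L_{u_k})-\frac12=E_P\int_0^{u_k}\sum_j\Big[\lambda_j\big(\psi(L\tilde\lambda_j/\lambda_j)-\psi(L)\big)-L\psi'(L)(\tilde\lambda_j-\lambda_j)\Big]du .$$
All terms are integrable, since $\psi(x)$ and $x\psi'(x)$ are bounded, $E_P\int_0^{u_k}\sum_j\lambda_j=k$, and $\mathcal I<\infty$. With $y=\tilde\lambda_j/\lambda_j$, the bracket equals
$$\lambda_j\,\frac{L^2(y-1)^2}{(1+L)^2(1+Ly)} .$$
By the Cauchy–Schwarz inequality, $L(1+\sqrt y)^2\le(1+L)(1+Ly)$, so the bracket is at most $\lambda_j(\sqrt y-1)^2$. If $\lambda_j=0$, the bracket reduces to its last term, which is at most $\tilde\lambda_j$. Therefore
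$$\int\frac{(p-\tilde p)^2}{p+\tilde p}=4\Big(E_P\psi(L_{u_k})-\frac12\Big)\le4\mathcal I .$$
A second use of the Cauchy–Schwarz inequality gives $\big(\int|p-\tilde p|\big)^2\le8\mathcal I$. ∎

### 3.3. Proof of Theorem 3.1

We condition on all the outputs and on the durations in the prefix $C$. The time $\delta$ of Lemma 2.3 is then fixed, and the durations $\sigma_j$, $j\in J$, remain independent with their original laws.

Let $P$ be the conditional law of the history of completions after a fresh start from $m_b$, with the given outputs on $J$. Let $N\ge1$ be the mean number of jobs begun in $[0,T]$ under $P$. Set $\eta=\delta/T$. We claim that the conditional laws at time $T$ of the two nets are at distance at most
$$2\eta\sqrt{(1+\kappa)N}.\tag{2}$$
The theorem follows by averaging. Indeed $N$ depends only on the outputs on $J$, so it is independent of $\delta$, and $E\sqrt N\le\sqrt{N_b(T)}$. The claim is trivial for $\eta>1/2$, so we assume $\eta\le1/2$.

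**1. The coupling.** The *follower* is the schedule $(B,D)$ from the given initial condition, with durations $\sigma_j$. The *leader* is the schedule $(B',D')$ from $m_b$ in which job $j$ ends at
$$D'_j=\min\Big(B'_j+\frac{\sigma_j}{1-\eta},\ D_j\Big).$$
The two are built together in chronological order. At each instant, the leader has completed every job of $J$ completed by the follower. By (1), it has therefore begun every job of $J$ begun by the follower. So $B'_j\le B_j$ and $D'_j-B'_j\ge\sigma_j$, and the definition makes sense.

Lemma 3.2 applies, so the two schedules are in the same state at time $T$. The state of the leader is a function of its history. It remains to compare the law $\tilde P$ of this history with $P$.

**2. The intensities of the leader.** For $u\ge B'_j$, set
$$w_j(u)=\max\big((1-\eta)(u-B'_j),\ u-B_j\big).$$
This function is continuous, starts from $0$, and has slope $1-\eta$ or $1$. The leader completes $j$ when $w_j$ reaches $\sigma_j$. Let $a=u-B'_j$ be the age of the job. Using Lemma 3.2 for the second assertion, we have
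$$(1-\eta)a\le w_j(u)\le a,\qquad\text{and}\qquad w_j(u)=a\ \text{ if }B'_j\ge T.\tag{3}$$

We check that $w_j(u)$ is a function of the history of the leader before $u$. Suppose that the first $k$ completions $(u_i,j_i)$ are known, together with $\sigma_{j_1},\dots,\sigma_{j_k}$. Compute the follower with infinite durations for all the other jobs of $J$. The true follower completes none of these other jobs before $u_{k+1}$, so the two computations agree before $u_{k+1}$. Moreover, $w_j(u)$ depends on $B_j$ only through $\min(B_j,u)$. Hence, up to time $u_{k+1}$, the $w_j$ coincide with known functions.

The next completion occurs when one of these functions first reaches its $\sigma_j$; ties have probability zero. It reveals that $\sigma_{j_{k+1}}=w_{j_{k+1}}(u_{k+1})$. About the other jobs in progress, it reveals only that $\sigma_j>w_j(u_{k+1})$. By induction, given the first $k$ completions, the remaining durations are independent, and those of the jobs in progress are conditioned to exceed $w_j(u_k)$. Consequently, a job in progress whose law has hazard rate $h$ has intensity
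$$\tilde\lambda_j(u)=w_j'(u)\,h(w_j(u))\ \text{ under }\tilde P,\qquad \lambda_j(u)=h(a)\ \text{ under }P.$$

The same recursion defines $w_j$ along any history which is possible under $P$. Each finite part of such a history is produced by the coupling, if we take $\sigma_{j_i}=w_{j_i}(u_i)$ and make the other durations infinite. Hence (3) also holds $P$-almost surely.

**3. The cost of one job.** Set $\chi=\sqrt h$. By (3), the Cauchy–Schwarz inequality, and $1-\sqrt{1-\eta}\le\eta$,
$$\Big(\sqrt{\tilde\lambda_j}-\sqrt{\lambda_j}\Big)^2\le2\eta^2h(a)+2\big(\chi(a)-\chi(w_j)\big)^2\le2\eta^2h(a)+2\eta a\int_{(1-\eta)a}^a\chi'(x)^2dx .$$
The left-hand side vanishes if $B'_j\ge T$. Under $P$ and given $B'_j$, the job is in progress at age $a$ with probability $\bar F(a)$. Since $\int h\bar F=1$ and $\bar F$ is non-increasing, the integral of the right-hand side against $\bar F(a)\,da$ is at most
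$$2\eta^2+2\eta\int_0^\omega\chi'(x)^2\,\bar F(x)\int_x^{x/(1-\eta)}a\,da\,dx\ \le\ 2\eta^2+\frac32\,\kappa\,\eta^2 .$$
Here we used $(1-\eta)^{-2}-1\le6\eta$ for $\eta\le1/2$.

Summing over the jobs begun before $T$ gives $\mathcal I\le2\eta^2(1+\kappa)N$. Lemma 3.3 yields (2). ∎

## 4. Stationarity of the Marking Process

### 4.1. Existence and uniqueness

**Theorem 4.1.** *Assume that every $F_t$ has a non-zero absolutely continuous component. Then $(Z_u)$ has a unique stationary law $\pi$, and $\|P_u(z,\cdot)-\pi\|\to0$ as $u\to\infty$ for every state $z$.*

*Proof.* Set $\mathcal Z_R=\{z:|z|\le R\}$.

**1. Tightness.** A job which began in $[u-k-1,u-k]$ and has residual time larger than $R$ at time $u$ has duration larger than $R+k$. By Lemma 2.2, whenever $u+R\ge|z|$,
$$P_u(z,\mathcal Z_R^{\,c})\le\epsilon(R):=\sum_t\frac{2K}{E[\min(\sigma_t,1)]}\sum_{k\ge0}\bar F_t(R+k).\tag{4}$$
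The means being finite, $\epsilon(R)\to0$ as $R\to\infty$. Fix $R$ with $\epsilon(R)\le1/2$.

**2. Overlap.** We find $T$ and $\theta>0$ such that $\|P_T(z,\cdot)-P_T(z',\cdot)\|\le1-\theta$ for all $z,z'\in\mathcal Z_R$.

Each $F_t$ dominates a non-zero measure $f_t(x)dx$ carried by a common interval $[x_0,x_1]$, with $x_0>0$. Translations are continuous in $L^1$, so there exist $d_0\in(0,x_0)$ and $p>0$ with
$$\int\min\big(f_t(x),f_t(x+d)\big)\,dx\ge p\qquad\text{for all }t\text{ and all }d\in[0,d_0].$$
Fix any transition $b$. Set $\eta=d_0/(x_1+d_0)$ and $T=4(R+H_b)/\eta$.

Run two copies from $z$ and $z'$, with independent prefixes and the same outputs on $J$. The durations of a job $j=(t,k)\in J$ are drawn at time $\min(B_j,B'_j)+d_0$, when $d=\min(|B_j-B'_j|,d_0)$ is known. Draw $x$ with density proportional to $\min(f_t(x),f_t(x+d))$. The copy which began $j$ first gets the duration $x+d$, and the other gets $x$. Since $x\geq x_0>d_0$, neither copy is due to complete $j$ before the draw.

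If $D_j\ne D'_j$, then $d=d_0$ and the later copy has duration $x\le(1-\eta)(x+d_0)$. By Lemma 2.3 and Markov's inequality, both prefixes are complete at time $\eta T$ with probability at least $1/2$. On this event, the two states at time $T$ coincide by Lemma 3.2.

All durations on $J$ are at least $x_0$. Hence at most $L=\lceil2nK(1+T/x_0)\rceil$ jobs of $J$ begin by time $T$ in one copy or the other, and the states at time $T$ depend only on the first $L$ draws. Replace the other durations on $J$ by independent ones with the original laws.

Given the previous draws, each of the two durations produced by a draw has density at most $f_t/p$. Integrating out the draws in reverse order, we see that the joint law of the durations in each copy is at most $p^{-L}$ times the original product law. Thus $P_T(z,\cdot)$ and $P_T(z',\cdot)$ dominate a common measure of mass $\theta=p^L/2$.

**3. Conclusion.** Let $\Delta(R',u)$ be the supremum of $\|P_u(z,\cdot)-P_u(z',\cdot)\|$ over $z,z'\in\mathcal Z_{R'}$. It is non-increasing in $u$. Set $\Delta=\sup_{R'}\lim_u\Delta(R',u)$.

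By (4), two independent copies started in $\mathcal Z_{R'}$ are both in $\mathcal Z_R$ at time $R'$ with probability at least $1/4$. So $\Delta(R',R'+T)\le1-\theta/4$. A maximal coupling at that time and (4) give, for all $R''$,
$$\Delta(R',R'+T+u)\le(1-\theta/4)\,\Delta(R'',u)+2\epsilon(R'').$$
Letting $u\to\infty$ and then $R''\to\infty$, we get $\Delta\le(1-\theta/4)\Delta$, so $\Delta=0$.

For $R'\ge|z|$ and any $u'\geq0$, (4) gives
$$\|P_{u'+u}(z,\cdot)-P_u(z,\cdot)\|\le\Delta(R',u)+\epsilon(R').$$
Therefore $P_u(z,\cdot)$ is Cauchy in total variation. Its limit $\pi$ is stationary, and it does not depend on $z$ because $\Delta=0$. Uniqueness follows by dominated convergence. ∎

### 4.2. Speed of convergence

**Corollary 4.2.** *Assume that every $F_t$ is regular, with $\kappa(F_t)\le\kappa$ and $E[\sigma_t^2]\le c\,\bar\sigma_t^2$. Then, for all $b$ and $T>0$,*
$$\|P_T(m_b,\cdot)-\pi\|\le2\Big(H_b+4cK\sum_t\bar\sigma_t\Big)\frac{\sqrt{(1+\kappa)N_b(T)}}{T}.$$

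*Proof.* Cut the time before $u$ into intervals of length $x=c\bar\sigma_t/2$. By Lemma 2.2, at most $2cK$ jobs of $t$ begin in each of them on average. Also,
$$\sum_{k\ge0}E(\sigma_t-kx)^+\le\bar\sigma_t+\frac{E[\sigma_t^2]}{2x}\le2\bar\sigma_t .$$
So $E|Z_u|\le4cK\sum_t\bar\sigma_t$ once the old jobs have ended. By Theorem 4.1 and truncation, the same bound holds for $\int|z|\,\pi(dz)$. Now integrate the bound of Theorem 3.1 with respect to $\pi(dz)$. ∎

## 5. Blocking Time and Mixing Time

### 5.1. Computation of the blocking time

There is a positive vector $v$ with $\sum_tv_t=1$ and
$$v_t=\sum_sv_s\,\bar\xi_s(q)\qquad\text{for all }t\text{ and all }q\in I(t).\tag{5}$$
Indeed, with exponential firing times the marking is a finite Markov chain in which each $m_t$ is accessible from everywhere. Its stationary firing rates are therefore positive, and they satisfy (5). The vector $v$ gives the relative frequencies of the transitions and depends only on the routing probabilities; see [7, §5.3], or part 1 below. A *bottleneck* is a transition maximizing $v_t\bar\sigma_t$.

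Fix $b$. For each $t\ne b$, choose $q_t\in I(t)$ with $m_b(q_t)=0$. Define a matrix and a vector, indexed by $\mathcal T\setminus\{b\}$, by
$$A_{ts}=\bar\xi_s(q_t),\qquad\beta_t=\bar\xi_b(q_t).$$

**Proposition 5.1.** *The spectral radius of $A$ is less than $1$. Set*
$$G=(\mathrm{Id}-A)^{-1},\qquad\varphi(m)=\sum_{t,r\ne b}\bar\sigma_t\,G_{tr}\,m(q_r),\qquad\gamma_b=\max_{r\ne b}\sum_{t\ne b}\bar\sigma_tG_{tr}.$$
*Then:*

1. *$v_t=v_b\,(G\beta)_t$ for $t\ne b$.*
2. *$E[\tau_b(m)]\le\varphi(m)\le nK\,E[\tau_b(m)]$ for $m\in\mathcal M$, and $\gamma_b/(nK)\le H_b\le nK\gamma_b$.*
3. *If $E[\sigma_b^2]\le c\,\bar\sigma_b^2$, then $N_b(T)\le K(2T/\bar\sigma_b+c)/v_b$.*

*Proof.* Start afresh from $m$. Completing the prefix empties $q_t$, so
$$k_t=m(q_t)+\sum_{j\in C}\xi_j(q_t).$$
The event $\{j\in C\}$ does not depend on $\xi_j$. Hence the finite vector $y=(E[k_t])_{t\ne b}$ satisfies $y=(m(q_t))_t+Ay$. Add these equations over $m=m_r$, $r\ne b$. As $m_r(q_r)\ge1$, we obtain a finite non-negative vector $\bar y\ge\mathbf 1+A\bar y$. So the spectral radius is less than $1$, and part 1 follows from (5).

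We also get $y=G\,(m(q_t))_t$, hence $\varphi(m)=E\sum_{j\in C}\sigma_j$. Until time $\tau_b(m)$, the number of jobs of $C$ in progress is between $1$ and $nK$. This gives the first half of part 2. The second half follows from $\gamma_b\le\max_m\varphi(m)\le nK\gamma_b$.

For part 3, start from $m_b$ and let $y_t$ now be the mean number of jobs of $t$ begun by time $T$. For $t\ne b$, each such job uses a token put on $q_t$ by a job begun earlier. Since $B_j$ is independent of $\xi_j$, we have $y_t\le\sum_{s\ne b}A_{ts}y_s+\beta_ty_b$. By part 1, $y_t\le y_bv_t/v_b$. Thus $N_b(T)\le y_b/v_b$, and Lemma 2.2 bounds $y_b$. ∎

Blocking markings are computable in polynomial time [7, §3.1]. So $H$ is obtained, within a factor $nK$, by inverting $n$ matrices of size $n-1$.

### 5.2. Exponential firing times

With exponential firing times, the marking alone is a Markov chain on $\mathcal M$. Its *mixing time* $t_{\rm mix}$ is the first time at which its law is within distance $1/4$ of the stationary law, for every initial marking. Let
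$$\Lambda=\max_{m\in\mathcal M}\sum_te_t(m)/\bar\sigma_t$$
be the maximal total firing rate.

**Theorem 5.2.** *If all firing times are exponential, then*
$$\frac{H}{4nK}\ \le\ t_{\rm mix}\ \le\ 768\,\Lambda H^2 .$$

*Proof.* *Upper bound.* Choose $b$ with $H_b=H$. Completions occur at rate at most $\Lambda$, so the prefix of any fresh start has mean size at most $\Lambda H$. In particular, $\sum_{t\ne b}e_t(m)\le\Lambda H$ for all $m$.

Next, $e_b(m)\le e_b(m_b)$, because the other transitions remove no token from $I(b)$. By Proposition 5.1, $\beta\ne0$, so some possible output of $b$ puts a token on some $q_t$. Firing $b$ exactly $e_b(m_b)$ times from $m_b$ with this output gives a marking whose prefix has at least $e_b(m_b)$ jobs. Hence $1\le e_b(m_b)\le\Lambda H$.

At most $2\Lambda H$ jobs are therefore in progress at any time. For $T\ge H$, it follows that $N_b(T)\le\Lambda T+2\Lambda H\le3\Lambda T$. Take $T=768\Lambda H^2\ge H$. Theorem 3.1 with $\kappa=0$ gives, for all $m,m'$,
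$$\|P_T(m,\cdot)-P_T(m',\cdot)\|\le4H\sqrt{3\Lambda/T}=1/4 .$$
Averaging over $m'$ with the stationary law gives $t_{\rm mix}\le T$.

*Lower bound.* Now let $b$ be a bottleneck, and let $\varphi$ attain its maximum $\Phi$ at $m^*$. Then $\Phi\ge H_b\ge H$ and $\varphi(m_b)=0$.

By Proposition 5.1, a firing of $t\ne b$ changes $\varphi$ by $-\bar\sigma_t$ on average, and a firing of $b$ changes it by $\sum_{t\ne b}\bar\sigma_tv_t/v_b$ on average. The drift of $\varphi$ at $m$ is thus
$$-\sum_{t\ne b}e_t(m)+e_b(m)\sum_{t\ne b}\frac{v_t\bar\sigma_t}{v_b\bar\sigma_b}\ \in\ [-nK,nK].$$
So the expectations of $\varphi$ at time $T$, starting from $m^*$ and from $m_b$, differ by at least $\Phi-2nKT$. At $T=t_{\rm mix}$ the two laws are within distance $1/2$. As $0\le\varphi\le\Phi$, the expectations then differ by at most $\Phi/2$. Hence $t_{\rm mix}\ge\Phi/(4nK)$. ∎

Measure time in units of $1/\Lambda$. The theorem then says that a family of Markovian FCN mixes in time polynomial in $n$ and $K$ if and only if its blocking time is polynomial in $n$ and $K$.

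**Example.** Take a cycle of two single servers with $K$ customers. If both rates are $1$, then $\Lambda=2$ and $H=K$. The marking is a symmetric random walk on $\{0,\dots,K\}$, so $t_{\rm mix}$ is of order $K^2$ and the upper bound is attained up to a constant. If the rates are $1$ and $2$, both $H$ and $t_{\rm mix}$ are of order $K$.

### 5.3. Sampling the stationary regime

We now bound the blocking time in terms of the frequencies. Set
$$W=\sum_tv_t\bar\sigma_t,\qquad\varrho=\min\{v_s\bar\xi_s(q):\ \bar\xi_s(q)>0\}.$$
Thus $W$ is the mean duration of a typical firing. The number $\varrho$ is the frequency, among all firings, of the rarest routing event of the form "$s$ fires and sends a token along $q$". By (5), $v_t\ge\varrho$ for all $t$.

**Proposition 5.3.** *For every $b$, we have $G_{tr}\le nv_t/\varrho$ for all $t,r\ne b$. Consequently, $H_b\le Kn^2W/\varrho$.*

*Proof.* By (5), the matrix $(A_{ts}v_s/v_t)$ is substochastic. Its Green function is $(G_{tr}v_r/v_t)$, and each column of a Green function is maximal on the diagonal. So $G_{tr}\le v_tG_{rr}/v_r$, and it suffices to show that $G_{rr}\le nv_r/\varrho$.

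Draw an arc $s\to t$ when $A_{ts}>0$. If $r$ lies on no circuit, then $G_{rr}=1\le v_r/\varrho$. Otherwise, let $S$ be the strongly connected component of $r$. We embed $S$ in a Markov chain with invariant measure $v$.

Say that $s$ *feeds* $t$ if $\bar\xi_s(q)>0$ for some $q\in I(t)$. The graph of this relation is strongly connected. Indeed, if a proper non-empty set of transitions were fed by no transition outside it, it would remain disabled forever after the blocking marking of an outside transition, contradicting Theorem 2.1.

Set $q'_t=q_t$ for $t\in S$. For $t\notin S$, let $q'_t\in I(t)$ realize the last step of a shortest feeding path from $S$ to $t$. Set $A'_{ts}=\bar\xi_s(q'_t)$ for all $s,t\in\mathcal T$. In the graph of $A'$, every transition is accessible from $S$. Let $U$ be the set of transitions from which $S$ is accessible. Then $U$ is strongly connected and no arc enters it from outside.

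By (5), the restriction of $A'$ to $U$ has the positive right eigenvector $v|_U$, with eigenvalue $1$. In particular $U\ne S$, since $A$ has spectral radius less than $1$. By the Perron–Frobenius theorem, there is a positive left eigenvector $\alpha$ for the same eigenvalue.

The quantity $\sum_{t\in U}\alpha_tm(q'_t)$ has zero mean change under every firing. In the stationary chain with exponential firing times, it is a bounded stationary martingale, hence constant in time. Every transition fires at a positive rate, so
$$\sum_{t\in U}\alpha_t\,\xi(q'_t)=\alpha_s$$
for every $s\in U$ and every possible output $\xi$ of $s$. As $\xi$ is integer-valued, $\alpha_t\le\alpha_s$ along each arc $s\to t$ of $U$. Thus $\alpha$ is constant, and $\sum_{t\in U}A'_{ts}=1$.

Consider the irreducible Markov chain on $U$ which moves from $s$ to $t$ with probability $A'_{ts}$. It has invariant measure $v|_U$, and $G_{rr}$ is its mean number of visits to $r$, starting from $r$, before it leaves $S$. Between two successive passages through an arc $s\to t$, the mean number of visits to $r$ is
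$$v_r/(v_sA'_{ts})\le v_r/\varrho .$$
So the chain started at $t$ visits $r$ at most $v_r/\varrho$ times on average before it hits $s$. Take a path with fewer than $n$ arcs from $U\setminus S$ to $r$, and apply this bound to its arcs in reverse order. This gives $G_{rr}\le nv_r/\varrho$.

Finally, $H_b\le\max_m\varphi(m)\le nK\cdot nW/\varrho$. ∎

**Theorem 5.4.** *Assume that every $F_t$ is regular, with $\kappa(F_t)\le\kappa$ and $E[\sigma_t^2]\le c\,\bar\sigma_t^2$. Let $b$ be a bottleneck, let $0<\varepsilon\le1$, and set*
$$T=\frac{48\,(1+\kappa)\,c^2K^3n^5}{\varrho^2\varepsilon^2}\,W .$$
*Then*
$$\|P_T(m_b,\cdot)-\pi\|\le\varepsilon\qquad\text{and}\qquad N_b(T)\le\frac{144\,(1+\kappa)\,c^2K^4n^6}{\varrho^2\varepsilon^2}.$$

*Proof.* Set $L=T/W\ge c/\varrho$. Since $v_b\bar\sigma_b\ge W/n$, Proposition 5.1 gives
$$N_b(T)\le2nKL+cK/\varrho\le3nKL,$$
which is the second bound. We have $\sum_t\bar\sigma_t\le W/\varrho$, $c\ge1$ and $n\ge2$. So Proposition 5.3 gives
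$$H_b+4cK\sum_t\bar\sigma_t\le2cKn^2W/\varrho .$$
By Corollary 4.2, the distance to $\pi$ is at most $(4cKn^2/\varrho)\sqrt{3(1+\kappa)nK/L}=\varepsilon$. ∎

Under these assumptions, averaging independent runs estimates the stationary probability of any set of markings within $\varepsilon$. The mean number of simulated firings is polynomial in $n,K,\kappa,c,1/\varrho$ and $1/\varepsilon$, whatever the ratios between the mean firing times.

The same applies, with relative error $\varepsilon$, to the multiplicative constant in the throughputs which is left undetermined in [7]. Indeed, by Little's law the throughput of $t$ is $E_\pi[e_t]/\bar\sigma_t$. The throughputs are proportional to $v$ and $\sum_te_t\ge1$, so $E_\pi[e_b]\ge1/n$ at a bottleneck.

## 6. Some Extensions

The proofs use only four features of the model: the input sets $I(t)$ are non-empty and disjoint, the outputs are independent, the markings stay in a finite subset of $\{0,\dots,K\}^{\mathcal Q}$, and the conclusion of Theorem 2.1 holds. All the results therefore apply to the two following variants.

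### 6.1. Immediate routing transitions

Allow some transitions with a single input place to have zero firing time, with $n\ge2$ timed transitions remaining. The end of a timed firing now triggers a cascade of immediate firings. This cascade avoids the timed transitions, so it is almost surely finite by Lemma 2.3. We take its total effect as the output of the timed firing. For a timed transition $b$, the marking $m_b$ enables no immediate transition, and it is reached whatever the order of the firings. So Theorem 2.1 holds for the reduced model.

This variant includes irreducible closed Jackson networks with single or multiple servers. Theorem 5.4 thus applies to them, for all regular service time laws with finite variance.

### 6.2. The race policy

In a Markovian FCN under the *race policy*, there is no routing, and transition $t$ fires at rate $\mu_t$ times its enabling degree. Suppose that the net is live and bounded and has $n\ge2$ clusters. Treat each cluster as a single transition, whose input set consists of its places and whose rate is the sum of its rates $\mu_t$. Its output is the set of output places of a member $t$, chosen with probability proportional to $\mu_t$. Theorem 2.1 is then the statement on blocked clusters in [7, §3.1]. Rates which do not depend on the enabling degree are obtained by adding a one-token self-loop to each cluster.

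### 6.3. An open question

Both $\Lambda H$ and $1/\varrho$ can be exponential in the size of the net. Theorem 5.2 shows that a long blocking time forces slow mixing, but it leaves a gap of order $nK\Lambda H$ between its two bounds. We do not know whether, for exponential firing times, $t_{\rm mix}\le\mathrm{poly}(n,K)\,H$ holds uniformly in the rates and in the routing probabilities.

## References

[1] M. Arnaudon, A. Thalmaier and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.* 130, 2006.

[2] F. Baccelli. Ergodic theory of stochastic Petri networks. *Ann. Probab.* 20, 1992.

[3] A. Bouillard and B. Gaujal. Backward coupling in bounded free-choice nets under Markovian and non-Markovian assumptions. *Discrete Event Dyn. Syst.* 18, 2008.

[4] J. Desel and J. Esparza. *Free Choice Petri Nets*. Cambridge University Press, 1995.

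[5] J. Dopper, B. Gaujal and J.-M. Vincent. Bounds for the coupling time in queueing networks perfect simulation. *Markov Anniversary Meeting*, 2006.

[6] J. A. Fill. Eigenvalue bounds on convergence to stationarity for nonreversible Markov chains, with an application to the exclusion process. *Ann. Appl. Probab.* 1, 1991.

[7] B. Gaujal, S. Haar and J. Mairesse. Blocking a transition in a Free Choice net and what it tells about its throughput. *J. Comput. System Sci.* 66, 515–548, 2003. arXiv:0707.4372.

[8] P. Glasserman and D. D. Yao. *Monotone Structure in Discrete-Event Systems*. Wiley, 1994.

[9] P. J. Haas. *Stochastic Petri Nets: Modelling, Stability, Simulation*. Springer, 2002.

[10] Yu. M. Kabanov, R. Sh. Liptser and A. N. Shiryaev. On the variation distance for probability measures defined on a filtered space. *Probab. Theory Related Fields* 71, 1986.

[11] H. Kaspi and A. Mandelbaum. Regenerative closed queueing networks. *Stochastics and Stochastics Reports* 39, 1992.

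[12] J. Mairesse. Products of irreducible random matrices in the (max,+) algebra. *Adv. Appl. Probab.* 29, 1997.

[13] J. Mairesse and H.-T. Nguyen. Deficiency zero Petri nets and product form. arXiv:0905.3158.

[14] D. Schmid and A. Sly. Mixing times for the TASEP on the circle. arXiv:2203.11896.
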